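\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\rR}{\mathbb R}
\newcommand{\zZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}

\begin{document}
\pagestyle{plain}
\begin{center}
{\large\textbf{The Optimal MTLL for Periodic Measurements\\ That Are Not One-to-One}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the tracking of an elliptic diffusion from measurements in white noise of small amplitude $\eps$. The coefficients and the measurement function are analytic and periodic, and lock is lost when the error leaves a bounded convex region. Under an identifiability condition at a single point, we show that $\sqrt\eps$ times the logarithm of the maximal mean time to lose lock (MTLL), over all causal filters, converges to the value of an explicit variational problem. This value is finite and positive for a scalar signal with unit diffusion coefficient, a scalar measurement function without symmetries, and a lock interval of at most one period. For a Brownian phase measured through a skewed sinusoid, the MTLL of the minimum noise energy filter stays bounded, so that filter is far from optimal. If $k\ge2$ iterated quadratic variations are needed to resolve the signal, then under a regularity condition the logarithm of the maximal MTLL is of order $\eps^{-2^{-k}}$.
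\end{abstract}

\section{Introduction}

A nonlinear filter can be judged by its mean square error, by the energy of the noise that it needs to explain the data \cite{Mortensen}, or by the time for which its error stays in a given region. The last criterion, the mean time to lose lock (MTLL), is the relevant one in synchronization \cite{Schuss}. It has been evaluated for particular estimators, such as the phase locked loop \cite{BS} and the minimum noise energy (MNE) smoother \cite{EBS}. The optimization problem was studied in \cite{ZZ} for a sensor that is linear inside a window. Fischler and Schuss \cite{FS} posed the problem of maximizing the MTLL over all causal filters for nonlinear measurements. By a formal application of Laplace's method they concluded that for small noise the MNE filter is the answer, and they singled out non-monotone measurement functions as the case of interest.

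For a monotone measurement function and measurement noise of amplitude $\eps$, the extended Kalman filter approximates the optimal one \cite{KBS}, \cite{Picard}, and the posterior probability of a large error is of order $\exp(-c/\eps)$ \cite{PZ}. The scale $1/\eps$ is that of the noise energy \cite{Hijab}, \cite{RBA}. It is noted in \cite{PZ} that the case of fewer measurements than states calls for new ideas.

If the measurement function $h$ has a fold, or has fewer components than the signal, two trajectories can move apart while $h$ takes the same value on both. They can do so slowly, with arbitrarily little energy, so the scale $1/\eps$ gives no information on the MTLL. What distinguishes them is the quadratic variation of $h(x(t))$. Fleming and Pardoux \cite{FP} used it to test in which interval of monotonicity the signal lies, while the signal stays away from the critical points of $h$. Its role in filtering with signal dependent noise is studied in \cite{CKX}, and its efficient estimation from noisy data in \cite{GJ}, \cite{Reiss}. To our knowledge, not even the order of magnitude of the optimal MTLL has been determined in this situation.

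In this paper we find $\lim\sqrt\eps\log(\mbox{maximal MTLL})$ for elliptic models with analytic periodic coefficients, in any dimension and for bounded convex lock domains, under an identifiability condition at one point (Theorem \ref{main}). The limit balances the energy needed to separate the trajectories quickly against the evidence that accumulates if they separate slowly. For scalar models with unit diffusion coefficient, no symmetry, and a lock interval of at most one period, it is finite and positive. In a class of these models the MNE filter has bounded MTLL, which disproves the conclusion of \cite{FS} (Theorem \ref{scalar}). When the quadratic variation is ambiguous too, we find the order of the logarithm of the maximal MTLL under a regularity condition (Theorem \ref{higher}).

\section{Formulation}\label{sec:form}

The signal $x(t)\in\rR^n$ and the measurements $y(t)\in\rR^p$ satisfy
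\begin{equation}\label{model}
dx=m(x)\,dt+\sigma(x)\,dw,\qquad dy=h(x)\,dt+\eps\,d\nu,
\end{equation}
where $w,\nu$ are independent standard Brownian motions with filtration $\cF_t$, and $x(0)$ is known. Throughout, $m,\sigma,h$ are real analytic and $2\pi$-periodic in each coordinate, and $\sigma(x)$ is an invertible matrix. We set $a=\sigma\sigma^\top$. For $m=0$ and constant $\sigma$, measuring $t$ and $y$ in units of $\eps$ gives the canonic system of \cite{FS} with small parameter $\sqrt\eps$.

The lock domain $L\subset\rR^n$ is bounded, open and convex, and contains $0$. A filter is a continuous process $\hat x(t)$ adapted to $y$. Its time to lose lock and the maximal MTLL are
\[
\tau=\inf\{t:\ x(t)-\hat x(t)\notin L\},\qquad \bar\tau_\eps=\sup_{\hat x}E\tau .
\]
Our upper bounds do not use the continuity of $\hat x$.

Define the iterated quadratic variations of the measurement function by
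\[
g_0=h,\qquad g_{j+1}=\bigl(g_j,\ Dg_j\,a\,Dg_j^\top\bigr),
\]
so that $g_1=(h,A)$ with $A=Dh\,a\,Dh^\top$. A \emph{configuration} is a tuple $X=(x_0,\dots,x_n)$ of points of $\rR^n$. It is \emph{collapsed} if its points coincide, and \emph{$L$-separated} if no translate of $L$ contains all of them. For $n=1$ and $L=(-\ell,\ell)$ the latter means $|x_0-x_1|\ge2\ell$. An \emph{ambiguous path} is a path of configurations $\gamma=(\gamma_0,\dots,\gamma_n)\in H^1[0,S]$, of any duration $S$, such that $\gamma(0)$ is collapsed, $\gamma(S)$ is $L$-separated, and
\[
h(\gamma_0(s))=\dots=h(\gamma_n(s))\quad\mbox{for all }s .
\]
It is \emph{of order $j$} if these equalities hold with $g_j$ in place of $h$.

Near a point $x$, on the time scale $\eps$, the measurements have the normalized spectrum $R(x,\omega)=I+A(x)/\omega^2$. For weights $\alpha_i\ge0$ with $\sum_{i=0}^n\alpha_i=1$, put
\begin{align*}
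\chi_\alpha(X,\omega)&=\frac12\log\det\sum_i\alpha_iR(x_i,\omega)^{-1}+\frac12\sum_i\alpha_i\log\det R(x_i,\omega),\\
\cC_\alpha(X)&=\frac1\pi\int_0^\infty\chi_\alpha(X,\omega)\,d\omega,\\
J_\alpha(\gamma)&=\int_0^S\Bigl\{\frac12\sum_i\alpha_i|\sigma^{-1}(\gamma_i)\dot\gamma_i|^2+\cC_\alpha(\gamma)\Bigr\}\,ds .
\end{align*}
The \emph{cost} of a path is $\max_\alpha J_\alpha(\gamma)$, and we define
\begin{equation}\label{Psi}
\Psi(L)=\inf_{\gamma\ \mathrm{ambiguous}}\ \max_\alpha J_\alpha(\gamma)\in[0,\infty].
\end{equation}
The identifiability condition is the following.
\begin{itemize}
\item[(I)] There is a point $x_*$ such that $g_1(x)=g_1(x_*)$ and $x-x_*\in L-L$ imply $x=x_*$.
\end{itemize}
It holds, for example, if $L\subset(-\pi,\pi)^n$ and some component of $h$ attains its maximum at only one point modulo periods.

\begin{theorem}\label{main}
We have $\limsup_{\eps\to0}\sqrt\eps\log\bar\tau_\eps\le\Psi(L)$. If {\rm(I)} holds, then
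\[
\lim_{\eps\to0}\sqrt\eps\,\log\bar\tau_\eps=\Psi(L).
\]
\end{theorem}

For $n=p=1$, $m=0$, $\sigma=1$, the MNE filter is the endpoint $\phi(t)$ of a measurably chosen minimizer of
\begin{equation}\label{energy}
\frac12\int_0^t\dot\phi^2\,ds+\frac1{\eps^2}\int_0^t\Bigl[\frac12h(\phi)^2\,ds-h(\phi)\,dy\Bigr]
\end{equation}
over $\phi\in H^1[0,t]$ with $\phi(0)=x(0)$. The $dy$ integral is defined by parts.

\begin{theorem}\label{scalar}
Let $n=p=1$, $\sigma=1$, and $L=(-\ell,\ell)$ with $0<\ell\le\pi$. Suppose that $h$ has least period $2\pi$ and that $h(c-x)\not\equiv h(x)$ for every $c$.

{\rm(a)} Condition {\rm(I)} holds, $0<\Psi(L)<\infty$, and, with $k_i=|h'(x_i)|$,
\begin{equation}\label{line}
\Psi(L)=\inf_\gamma\max_\alpha\int_\gamma\Bigl(\sqrt{\alpha_0k_1^2+\alpha_1k_0^2}-\alpha_0k_1-\alpha_1k_0\Bigr)^{1/2}\sqrt{\alpha_0\,dx_0^2+\alpha_1\,dx_1^2},
\end{equation}
where $\gamma$ ranges over the ambiguous paths.

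{\rm(b)} Suppose also that $m=0$, that $h$ has two intervals of monotonicity per period, that one of them is strictly steeper at every level between $\min h$ and $\max h$, and that $x(0)$ lies in the steeper one. Then the MNE filter has $E\tau\le(\ell+\pi/2)^2$ for every $\eps>0$.
\end{theorem}

For $k\ge2$, we call an ambiguous path of order $k-1$ \emph{regular} if two conditions hold. First, $\gamma(S)$ lies in no translate of the closure $\bar L$. Second, one can select blocks $u^j$ of components of $g_j$, $0\le j\le k-2$, such that near the union of the curves $\gamma_i$ the map $u=(u^0,\dots,u^{k-2})$ is a submersion, and each of these $g_j$ is a smooth function of $(u^0,\dots,u^j)$. For $k=2$ the second condition holds if $Dh$ has rank $p$ along the curves.

\begin{theorem}\label{higher}
Let $\Delta_k=\eps^{2^{-k}}$. The following bounds hold for small $\eps$, with positive constants $c,C$.

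{\rm(a)} If there is no ambiguous path of order $k\ge0$, then $\log\bar\tau_\eps\ge c/\Delta_k$.

{\rm(b)} If $k\ge2$ and there is a regular ambiguous path of order $k-1$, then $\log\bar\tau_\eps\le C/\Delta_k$.

{\rm(c)} For each $k\ge2$ there is a model that satisfies both hypotheses for every $L$.
\end{theorem}

We write $\lambda=\eps^{-1/2}$. Constants $c,C$ are positive and independent of $\eps$. Two groups of facts are used repeatedly.

\paragraph{Gaussian facts.} Let $p_i$ be the density of $N(0,R(x_i,\omega))$, and let $D(\cdot\|\cdot)$ denote relative entropy. Then
\begin{equation}\label{chernoff}
\chi_\alpha(X,\omega)=-\log\int\prod_ip_i^{\alpha_i}=\min_q\sum_i\alpha_iD(q\|p_i).
\end{equation}
The minimizer is proportional to $\prod p_i^{\alpha_i}$, so it is the centered Gaussian with covariance $R_\alpha(X,\omega)=(\sum_i\alpha_iR(x_i,\omega)^{-1})^{-1}$. Since $R^{-1}\le I$, we have $0\le\chi_\alpha\le\frac p2\log(1+C/\omega^2)$, and this majorant is decreasing and integrable. Hence $\cC_\alpha(X)$ is bounded, continuous, and concave in $\alpha$. For the equal weights $\bar\alpha$, it vanishes exactly when all $A(x_i)$ agree. The majorant also shows that
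\begin{equation}\label{riemann}
\frac1T\sum_k\chi_\alpha(X,\omega_k)\to\cC_\alpha(X)\quad\mbox{as }T\to\infty,
\end{equation}
uniformly in $X$, $\alpha$ and $\omega_k\in[\pi k/T,\pi(k+1)/T]$, whether the sum is over $k\ge1$ or over $1\le k\le T^2$.

\paragraph{Geometric facts.} Let $\cX$ be the compact set of configurations of diameter at most $\operatorname{diam}L+2$, modulo simultaneous translation by $2\pi\zZ^n$. Let $Z_j\subset\cX$ consist of those on whose points $g_j$ takes a single value. A compact semianalytic set has finitely many connected components, and two points of one component at distance $d$ are joined in it by an arc of length at most $Cd^\beta$, for some $\beta>0$ (see \cite{BM}, Corollary 2.7 and Theorem 6.10). This applies to each $Z_j$. In particular, an ambiguous path of order $j$ exists if and only if the component of $Z_j$ containing the collapsed configurations contains an $L$-separated one.

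An arc in $Z_0$, traversed at unit speed, costs at most $C$ times its length. An arc in $Z_1$, traversed slowly, costs arbitrarily little. It follows that
\begin{equation}\label{positive}
\Psi(L)>0\iff\mbox{there is no ambiguous path of order }1.
\end{equation}
Indeed, if there is none, the component $Y$ of $Z_1$ containing the collapsed configurations is at distance at least $3\rho>0$ from the other components and from the closed set of $L$-separated configurations. Every ambiguous path crosses the shell $\rho\le\operatorname{dist}(\cdot,Y)\le2\rho$ in $Z_0$. There $\cC_{\bar\alpha}\ge c$, so the integrand of $J_{\bar\alpha}$ is at least $c|\dot\gamma|$.

\section{An upper bound for all filters}

We reduce the loss of lock to a test among $n+1$ hypotheses, in the spirit of the Ziv--Zakai bound \cite{ZivZakai}.

\begin{lemma}\label{test}
Let $\bar x\in\rR^n$, $0<t_*\le1$ and $K>0$. Let $U_0,\dots,U_n$ be open sets such that every configuration in $U_0\times\dots\times U_n$ is $L$-separated. Suppose that for each initial point with $|x(0)-\bar x|\le\sqrt\eps$ and each $i$, there are a process $(x,y)$ on $[0,t_*]$ and equivalent probability measures $P_i,Q_i$, such that $(x,y)$ solves \eqref{model} under $P_i$, the law of $y$ under $Q_i$ does not depend on $i$, and
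\[
Q_i\Bigl\{x(t_*)\in U_i,\ \log\frac{dQ_i}{dP_i}\le K\Bigr\}\ge1-\frac1{2n+2}.
\]
Then $\bar\tau_\eps\le C\eps^{-n/2}e^K$.
\end{lemma}

\begin{proof}
Let $z$ be any measurable function of $y$ with values in $\rR^n$. Some $U_i$ is always disjoint from $z+L$. Hence for some $i$ this event has $Q_i$-probability at least $1/(n+1)$, and therefore $P_i\{x(t_*)-z\notin L\}\ge e^{-K}/(2n+2)$.

The transition density of $x$ on the torus at time $1$ is bounded below. So, given $\cF_{2j}$, the point $x(2j+1)$ is within $\sqrt\eps$ of $\bar x+2\pi\zZ^n$ with probability at least $c\eps^{n/2}$. Given $\cF_{2j+1}$, the estimate $\hat x(2j+1+t_*)$ is a function of the subsequent increments of $y$. Thus the error is outside $L$ at some time in $[2j,2j+2]$ with conditional probability at least $c\eps^{n/2}e^{-K}$, for every $j$.
\end{proof}

We now prove the first assertion of Theorem \ref{main}. The infimum \eqref{Psi} can be taken over Lipschitz paths, because reducing the speed to $v$ wherever it exceeds $v$ lowers the kinetic terms and adds only $O(1/v)$ to the duration. Fix a Lipschitz ambiguous path $\gamma$ of cost $J$, extended by a constant beyond $S$. Fix $\eta>0$, then a large $T$, and let $\eps\to0$. In this section $C$ does not depend on $T$, while $C_T$ may.

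\subsection{A common law for the measurements}

The spectrum is chosen by the tilting argument of \cite{Chernoff}, \cite{SGB}. Let $\omega_k=\pi k/T$. Let $J^T_\alpha$ be $J_\alpha(\gamma)$ with $\cC_\alpha$ replaced by the infinite sum in \eqref{riemann}, and let $\alpha^*$ maximize it. For large $T$ we have $J^T_{\alpha^*}\le J+\eta$. Identifying centered Gaussian laws with their covariances, put
\[
I_i(\alpha)=\int_0^S\Bigl\{\frac12|\sigma^{-1}(\gamma_i)\dot\gamma_i|^2+\frac1T\sum_{k\ge1}D\bigl(R_\alpha(\gamma,\omega_k)\,\|\,R(\gamma_i,\omega_k)\bigr)\Bigr\}\,ds .
\]
Both covariances are $I+O(k^{-2})$, so the series converges uniformly and $I_i$ is continuous. By \eqref{chernoff}, $\sum_i\alpha_iI_i(\alpha')\ge J^T_\alpha$, with equality if $\alpha'=\alpha$. If $\alpha^t$ is obtained by moving $\alpha^*$ a fraction $t$ of the way to the $i$-th vertex of the simplex, then
\[
J^T_{\alpha^*}\ge J^T_{\alpha^t}\ge(1-t)J^T_{\alpha^*}+tI_i(\alpha^t).
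\]
Rearranging and letting $t\to0$ gives
\begin{equation}\label{equalize}
I_i(\alpha^*)\le J+\eta\quad\mbox{for every }i.
\end{equation}

Divide time into blocks $[t_j,t_{j+1}]$, where $t_j=jT\eps$ and $0\le j<M=\lceil S\lambda/T\rceil$. Fix $i$, and write $s_j=\lambda t_j$, $\sigma_j=\sigma(\gamma_i(s_j))$, and $H_j=Dh(\gamma_i(s_j))\sigma_j$. Let $\tilde w,\tilde\nu$ be independent Brownian motions under a measure $\tilde P$. For $0\le u\le T$, let $B_j(u)=\lambda[\tilde w(t_j+\eps u)-\tilde w(t_j)]$, define $B'_j$ in the same way from $\tilde\nu$, and set
\[
B_j^\circ(u)=B_j(u)-\frac uTB_j(T),\qquad Y_j(u)=\int_0^uH_jB_j^\circ(v)\,dv+B'_j(u).
\]
By the sine expansion of the Brownian bridge, the coefficients
\[
V_{jk}=\sqrt{2/T}\int_0^T\sin(\omega_ku)\,dY_j(u),\qquad k\ge1,
\]
are independent, have laws $N(0,R(\gamma_i(s_j),\omega_k))$, and are independent of $B_j(T)$. They determine $Y_j$.

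Let $\Lambda_j$ be the product of Gaussian likelihood ratios that changes the law of each $V_{jk}$ to $N(0,R_{\alpha^*}(\gamma(s_j),\omega_k))$, and that of $B_j(T)$ from $N(0,TI)$ to $N(0,I/T)$. Put $dQ_i=\Lambda\,d\tilde P$ with $\Lambda=\prod_j\Lambda_j$. The $k$-th covariance changes by $O(k^{-2})$. Hence $\Lambda_j$ is well defined and positive, $\|\Lambda_j\|_{L^q(\tilde P)}\le C_T$ for some $q=q(T)>1$, and $\log\Lambda_j$ has variance at most $C_T$ under $Q_i$. The blocks are independent under $Q_i$, and $D(I/T\,\|\,TI)\le n\log T$. By Chebyshev's inequality, with $Q_i$-probability tending to one,
\begin{equation}\label{Lambda}
\lambda^{-1}\log\Lambda\le I_i(\alpha^*)-\frac12\int_0^S|\sigma^{-1}(\gamma_i)\dot\gamma_i|^2ds+\eta,
\end{equation}
provided that $nS\log T/T<\eta$.

On block $j$, with $t=t_j+\eps u$, define
\begin{align*}
x&=\gamma_i(\lambda t)+\sqrt\eps\,e,\qquad de=\frac{d_j-e_j}T\,du+\sigma(x)\,dB_j(u),\\
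dy&=h(\gamma_i(\lambda t))\,dt+\eps^{3/2}\,dY_j(u).
\end{align*}
Here $e_j$ is the value of $e$ at $t_j$, and $|e_0|\le1$. The vectors $d_j$ vanish, except for $d_{M-1}=\gamma_i(S)-\gamma_0(S)$. Since $\gamma$ is ambiguous, the law of $y$ under $Q_i$ does not depend on $i$.

\subsection{The likelihood ratio}

With $\rho_j(u)=\int_0^u(\sigma(x)-\sigma_j)\,dB_j$, we have
\begin{equation}\label{e}
e=\sigma_jB_j^\circ(u)+\Bigl(1-\frac uT\Bigr)e_j+\frac uT\bigl(d_j+\sigma_jB_j(T)\bigr)+\rho_j(u).
\end{equation}
Note that $\sigma$ is bounded and $|\sigma(x)-\sigma_j|\le C\sqrt\eps(T+|e|)$. Condition on the past at time $t_j$. By the Burkholder--Davis--Gundy inequality, each fixed moment norm of $\sup|e|$ and of $\lambda\sup|\rho_j|$ over the block is at most $C_T(1+|e_j|)$ under $\tilde P$. By H\"older's inequality and the bound on $\Lambda_j$, the same holds under $Q_i$. Taking $u=T$ in \eqref{e}, we get by induction, for small $\eps$,
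\begin{equation}\label{pin}
\|e_{j+1}-d_j\|_{L^4(Q_i)}\le C/\sqrt T,\qquad 0\le j<M.
\end{equation}

The pair $(x,y)$ satisfies \eqref{model} with $dw=d\tilde w+(b+r)\,dt$ and $d\nu=d\tilde\nu+r'\,dt$, where
\begin{gather*}
b=\lambda\sigma^{-1}(\gamma_i)\dot\gamma_i,\qquad b+r=\sigma^{-1}(x)\Bigl[\lambda\dot\gamma_i+\lambda\frac{d_j-e_j}T-m(x)\Bigr],\\
r'=\eps^{-1}\bigl[h(\gamma_i)+\sqrt\eps H_jB_j^\circ-h(x)\bigr],
\end{gather*}
and $\gamma_i,\dot\gamma_i$ are evaluated at $\lambda t$. Define $P_i$ by
\[
\log\frac{d\tilde P}{dP_i}=\int(b+r)\cdot d\tilde w+\int r'\cdot d\tilde\nu+\frac12\int\bigl(|b+r|^2+|r'|^2\bigr)\,dt .
\]
The drift $b+r$ is adapted to $\tilde w$, and is bounded on each block by a quantity known at its start. The drift $r'$ anticipates, but depends on $\tilde w$ alone. So Girsanov's theorem for $\tilde w$, followed by the Cameron--Martin theorem for $\tilde\nu$ given $\tilde w$, shows that $w,\nu$ are independent Brownian motions under $P_i$.

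Taylor's formula and \eqref{e} give
\[
|r|+|r'|\le C\lambda\bigl(|e_j|+|d_j|+|B_j(T)|+|\rho_j|\bigr)+C_T(1+|e|^2).
\]
By \eqref{pin}, the $Q_i$-mean of $\int(|r|^2+|r'|^2)\,dt$ is at most $C_T$ over the first and last blocks, and at most $C$ over every other block. The total is at most $C\lambda/T$. Hence
\begin{equation}\label{rem}
\int_0^{t_M}(|r|^2+|r'|^2)\,dt\le\lambda/\sqrt T
\end{equation}
with $Q_i$-probability at least $1-C/\sqrt T$.

Consider the event that \eqref{rem} holds and one of $\int r\cdot d\tilde w$, $\int r'\cdot d\tilde\nu$ exceeds $\eta\lambda$. By the exponential martingale inequality its $\tilde P$-probability is at most $2\exp(-\eta^2\sqrt T\lambda/2)$. By \eqref{equalize} and \eqref{Lambda}, its $Q_i$-probability tends to zero if $T$ is large. Next, $\Lambda_j$ is an even function of the noises. So under $Q_i$ the integral $\int b\cdot d\tilde w$ is a sum of $M$ independent centered terms, of variances at most $C_T$, and is $o(\lambda)$ in probability. Finally, $\int|b|^2dt=\lambda\int|\sigma^{-1}(\gamma_i)\dot\gamma_i|^2ds$. Adding these estimates to \eqref{Lambda}, we find for large $T$ that
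\[
Q_i\Bigl\{\log\frac{dQ_i}{dP_i}\le(J+6\eta)\lambda\Bigr\}\ge1-\frac C{\sqrt T}-o(1).
\]

Set $U_i=(1+\sqrt\eps)\gamma_i(S)-\sqrt\eps\,\gamma_0(S)-\sqrt\eps L$. By \eqref{pin}, $x(t_M)\in U_i$ with $Q_i$-probability at least $1-C/T$. If a translate $z+L$ met every $U_i$, all the points $(1+\sqrt\eps)\gamma_i(S)$ would lie in a translate of $L+\sqrt\eps L=(1+\sqrt\eps)L$. This is impossible, because $\gamma(S)$ is $L$-separated. Lemma \ref{test} now gives $\limsup\sqrt\eps\log\bar\tau_\eps\le J+6\eta$, which proves the upper bound in Theorem \ref{main}.

\section{The asymptotically optimal filter}

The filter assigns a score to every candidate trajectory, keeps those whose scores are below a threshold, and covers their endpoints by a translate of $L$. This is the set-membership idea of \cite{BR}. Here the score measures the spectral mismatch as well as the energy.

\subsection{The score of a trajectory}

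Fix a small $\kappa>0$ and define the truncated kinetic energy
\[
K_\kappa(x,v)=\max_{|q|\le1/\kappa}\Bigl\{q\cdot v-\frac12q^\top a(x)q\Bigr\}\ge0 .
\]
Choose an integer $T$ for which the error in \eqref{riemann}, with $T^2$ terms, is less than $\kappa$. A \emph{frame} consists of $N=\lceil\eps^{-1/4}\rceil$ blocks of length $T\eps$. Its length is $\Delta=NT\eps$, and we put $\theta=\lambda\Delta=NT/\lambda$. Let $G_l$ be the event that on the frame $[l\Delta,(l+1)\Delta]$ both the oscillation of $x$ and the increment of $\eps\nu/\Delta$ are at most $\eps^{1/16}$ in norm. Then
\begin{equation}\label{G}
\Pr\{G_l^c\}\le C\exp(-c\eps^{-5/8}).
\end{equation}

\begin{lemma}\label{score}
There are scores $\psi_l(\xi,\xi')\ge0$, which depend continuously on $\xi,\xi'\in\rR^n$ and on finitely many linear statistics of $y$ in frame $l$, with the following properties. For all configurations $X,X'$, all $\alpha$, and all measurements,
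\begin{equation}\label{S1}
\sum_i\alpha_i\psi_l(x_i,x_i')\ge\theta\Bigl[\sum_i\alpha_iK_\kappa\Bigl(x_i,\frac{x_i'-x_i}\theta\Bigr)+\cC_\alpha(X)-4\kappa\Bigr].
\end{equation}
For small $\eps$, the true signal satisfies
\begin{equation}\label{S2}
E\bigl[\exp\{\lambda\psi_l(x(l\Delta),x((l+1)\Delta))\}\,1_{G_l}\bigm|\cF_{l\Delta}\bigr]\le1+\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
We use blockwise spectral statistics as in \cite{Reiss}, modified to be asymptotically independent of the displacement of the signal. In the span of $\sin(\pi ku/T)$, $1\le k\le T^2+1$, take the hyperplane $\int_0^T\Phi\,du=0$. It has an orthonormal basis $\Phi_1,\dots,\Phi_{T^2}$ in $L^2[0,T]$ whose derivatives are orthogonal. By interlacing of eigenvalues, it can be ordered so that $\omega_k=\|\Phi_k'\|_2\in[\pi k/T,\pi(k+1)/T]$. For the block starting at $t_j$, let $V_j$ be the vector with components
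\[
\frac1{\eps^{3/2}\omega_k}\int_{t_j}^{t_{j+1}}\Phi_k'\Bigl(\frac{t-t_j}\eps\Bigr)\,dy(t),\qquad1\le k\le T^2 .
\]
Given $x(t_j)=x$, the constant $h(x)$ does not contribute, because $\int\Phi_k'=0$. Linearization shows that these components and $\lambda(x(t_{j+1})-x)$ differ by $o(1)$ in $L^2$, uniformly in $x$, from
\[
\frac1{\omega_k}\int_0^T\Phi_k'\,dB'-\frac{Dh(x)\sigma(x)}{\omega_k}\int_0^T\Phi_k\,dB\qquad\mbox{and}\qquad\sigma(x)B(T),
\]
where $B,B'$ are the rescaled noises. Since $\int\Phi_k=0$, the joint law of these limits is $\mu_x\otimes N(0,Ta(x))$, where $\mu_x=\bigotimes_kN(0,R(x,\omega_k))$. The rescaled displacement has uniformly bounded exponential moments. So for each $q\in\rR^n$ and each continuous $f$ of compact support, the conditional mean of
\begin{equation}\label{block}
\exp\Bigl\{f(V_j)-\log\mu_\xi(e^f)+\lambda q\cdot(x(t_{j+1})-x)-\frac T2q^\top a(\xi)q\Bigr\}
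\end{equation}
tends to one, uniformly for $|x-\xi|\le\eps^{1/16}$. Here $\mu(f)$ denotes $\int f\,d\mu$.

Given $(X,\alpha)$, let $p_i$ be the density of $\mu_{x_i}$, and put
\[
f_i=\varphi\cdot\Bigl(\sum_j\alpha_j\log p_j-\log p_i\Bigr),
\]
where $0\le\varphi\le1$ is a continuous cutoff of compact support. Then $\sum\alpha_if_i=0$. As $\varphi\uparrow1$, dominated convergence gives $\mu_{x_i}(e^{f_i})\to\int\prod p_j^{\alpha_j}$. By \eqref{chernoff} and the choice of $T$, a suitable $\varphi$ therefore gives
\[
\inf_v\sum_i\alpha_i\bigl[f_i(v)-\log\mu_{x_i}(e^{f_i})\bigr]>T\bigl(\cC_\alpha(X)-2\kappa\bigr).
\]
The $f_i$ are bounded, so the same functions work in a neighborhood of $(X,\alpha)$. By periodicity and compactness, one finite family $F$ supplies such functions for all $(X,\alpha)$. Define
\[
\psi_l(\xi,\xi')=\Bigl[\theta K_\kappa\Bigl(\xi,\frac{\xi'-\xi}\theta\Bigr)+\frac1\lambda\max_{f\in F}\sum_j\bigl(f(V_j)-\log\mu_\xi(e^f)\bigr)-2\kappa\theta\Bigr]^+,
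\]
where $j$ runs over the blocks of frame $l$. Then \eqref{S1} holds.

Every $q$ with $|q|\le1/\kappa$ is a convex combination of nearby points of a fine finite grid $\mathcal Q$. Hence, for all $x,v$,
\[
K_\kappa(x,v)\le\max_{q\in\mathcal Q}\Bigl\{q\cdot v-\frac12q^\top a(x)q\Bigr\}+\frac\kappa2 .
\]
Take $\xi=x(l\Delta)$, bound the maxima of exponentials by sums, and apply \eqref{block} successively to the $N$ blocks. Without the positive part in $\psi_l$, the left side of \eqref{S2} is then at most $|\mathcal Q||F|\exp\{o(N)-3\kappa NT/2\}\le\eps^2$. Since $e^{z^+}\le1+e^z$, \eqref{S2} follows.
\end{proof}

\subsection{Admissible trajectories and the filter}\label{sec:filter}

Assume (I). If $\Psi(L)=0$, a constant filter gives the required lower bound. Otherwise fix $0<\Psi'<\Psi(L)$. Let $W=\lceil\eps^{-2}\rceil$, and let $\bar y_j$ be the increment of $y$ over frame $j$ divided by $\Delta$. A sequence $\xi_0=x(0),\xi_1,\dots,\xi_l$ is \emph{admissible} if the following hold for the indices $j<l$.
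\begin{itemize}
\item[(A1)] $|\xi_{j+1}-\xi_j|\le\kappa$ and $|h(\xi_j)-\bar y_j|\le\kappa$.
\item[(A2)] The sum of $\psi_j(\xi_j,\xi_{j+1})$ over any $W$ or fewer consecutive indices is at most $\Psi'$.
\item[(A3)] Any $W$ consecutive indices include $\lceil1/(\kappa\theta)\rceil$ at which $\xi_j$ is within $\kappa$ of $x_*+2\pi\zZ^n$.
\end{itemize}
Initial segments of admissible sequences are admissible. The next lemma is deterministic, and uses only $\psi_j\ge0$ and \eqref{S1}.

\begin{lemma}\label{cover}
There are $r\in(0,1)$ and $\kappa_0>0$ such that if $\theta\le\kappa\le\kappa_0$, then for any measurements the endpoints of any $n+1$ admissible sequences of equal length lie in a translate of $rL$.
\end{lemma}

\begin{proof}
First we choose $r<1$ with $\Psi(rL)>\Psi'$. If there were none, there would be ambiguous paths for $rL$ of cost at most $\Psi'+o(1)$ as $r\to1$. Stop each when it first becomes $rL$-separated. Along a subsequence, the endpoints converge to an $L$-separated point of $Z_0$. Appending short arcs in $Z_0$ gives $\Psi(L)\le\Psi'$, a contradiction.

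Suppose that the assertion fails for this $r$ along a sequence $\kappa\to0$. For each $\kappa$, take a shortest counterexample and regard it as a sequence of configurations $X_0,\dots,X_l$. Then $X_l$ is $rL$-separated and the others are not. By (A1), all $X_j$ lie in $\cX$, and the values of $h$ on each $X_j$ differ by $O(\kappa)$.

For $\rho>0$, call $j$ \emph{$\rho$-far} if $\operatorname{dist}(X_j,Z_1)>\rho$. By compactness, for small $\kappa$ we have $\cC_{\bar\alpha}(X_j)-4\kappa\ge c(\rho)>0$ at all such indices. By \eqref{S1} and (A2),
\begin{equation}\label{far}
\#\{j:\ \max(0,l-W)\le j<l,\ j\mbox{ is $\rho$-far}\}\le\frac{\Psi'}{c(\rho)\theta}.
\end{equation}

Fix a small $\rho$. We claim that for some $j_0\ge l-W$ the configuration $X_{j_0}$ is within $\rho$ of a collapsed one. If $l\le W$, take $j_0=0$. Otherwise, note that by (I) a configuration in $Z_1$ is collapsed if it lies in a translate of $r\bar L$ and its first point is in $x_*+2\pi\zZ^n$. By compactness there is $\rho'>0$ with the following property. If $X\in\cX$ lies in a translate of $rL$, is within $\rho'$ of $Z_1$, and has its first point within $\rho'$ of $x_*+2\pi\zZ^n$, then $X$ is within $\rho$ of a collapsed configuration. Apply (A3) to the first sequence and the last $W$ indices $j<l$. For small $\kappa$, \eqref{far} shows that one of the indices it supplies is not $\rho'$-far. This proves the claim.

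We now extract the passages between components of $Z_1$, as in the Freidlin--Wentzell theory \cite{FW}. Let $Y_1$ be the component containing the collapsed configurations. Given $Y_k$, let $j_k$ be the last index at which $X_j$ is within $\rho$ of $Y_k$. If all later indices are $\rho$-far, put $j_k'=l$ and stop. Otherwise let $j_k'$ be the first later index that is not $\rho$-far, and let $Y_{k+1}$ be a component within $\rho$ of $X_{j_k'}$. The $Y_k$ are distinct, so their number is bounded independently of $\rho$ and $\kappa$. The intervals $[j_k,j_k']$ lie in $[j_0,l]$ and do not overlap, and their interior indices are $\rho$-far.

Interpolate each of these pieces linearly with time step $\theta$. By \eqref{far} their durations stay bounded as $\kappa\to0$. By \eqref{S1} and (A2), for every $\alpha$,
\[
\sum_k\sum_{j_k\le j<j_k'}\theta\Bigl[\sum_i\alpha_iK_\kappa\Bigl(X_{j,i},\frac{X_{j+1,i}-X_{j,i}}\theta\Bigr)+\cC_\alpha(X_j)\Bigr]\le\Psi'+o(1).
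\]
Since $K_\kappa(x,v)\ge z|v|-Cz^2$ for every $0\le z\le1/\kappa$, the velocities are uniformly integrable. Along a subsequence the list of components is constant, and the pieces converge uniformly to absolutely continuous paths $\gamma^k$ in $Z_0$. For any bounded function $q(s)$ and small $\kappa$, we have $K_\kappa(x,v)\ge q\cdot v-\frac12q^\top a(x)q$. Passing to the limit and maximizing over $q$ gives $\sum_kJ_\alpha(\gamma^k)\le\Psi'$ for every $\alpha$.

The path $\gamma^k$ starts within $\rho$ of $Y_k$. It ends within $\rho$ of $Y_{k+1}$, except for the last path, which ends at an $rL$-separated configuration. Starting from a collapsed configuration, join these paths by slowly traversed arcs in the $Y_k$ and by arcs in $Z_0$ of length at most $C\rho^\beta$. We obtain $\Psi(rL)\le\Psi'+C\rho^\beta$, which is false for small $\rho$.
\end{proof}

Fix $\kappa\le\kappa_0$, and take $\eps$ so small that $\theta\le\kappa$. Let $\Xi_l$ be the compact set of endpoints $\xi_l$ of admissible sequences. It is determined by the measurements up to time $l\Delta$. If it is not empty, Lemma \ref{cover} and Helly's theorem show that the compact convex sets $\xi-r\bar L$, $\xi\in\Xi_l$, have a common point. Let $z_l$ be the common point of least norm, and put $z_l=z_{l-1}$ if $\Xi_l$ is empty. The constraints (A1)--(A3) are closed, so $z_l$ is a Borel function of finitely many statistics. \emph{The filter equals $z_0$ on $[0,\Delta]$, and moves linearly from $z_{l-1}$ to $z_l$ during $[l\Delta,(l+1)\Delta]$.} It is continuous and causal.

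As long as the true sequence $x(j\Delta)$ is admissible and the events $G_j$ occur, the error is within $2\eps^{1/16}$ of $r\bar L$. For small $\eps$ it is therefore in $L$. On the events $G_j$, (A1) holds for small $\eps$. By \eqref{S2}, the probability that the $G_j$ occur but (A2) fails in a given window is at most $(1+\eps^2)^We^{-\lambda\Psi'}\le Ce^{-\lambda\Psi'}$.

For (A3), it suffices that $x$ stay within $\kappa$ of $x_*+2\pi\zZ^n$ for a time $\sqrt\eps/\kappa+2\Delta$. By ellipticity this happens in each time interval of length $2$ with conditional probability at least $c$. A window lasts at least $\eps^{-5/4}$, so (A3) fails in it with probability at most $C\exp(-c\eps^{-5/4})$. Together with \eqref{G}, these bounds give
\[
\Pr\{\tau\le l\Delta\}\le C\,l\,e^{-\lambda\Psi'},\qquad l\ge1 .
\]
Hence $E\tau\ge c\Delta e^{\lambda\Psi'}$. Since $\Psi'<\Psi(L)$ is arbitrary, Theorem \ref{main} is proved.

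\section{The scalar case and the MNE filter}

\begin{proof}[Proof of Theorem \ref{scalar}]
(a) Consider the pairs $(x,x')$ with $0<|x-x'|<2\pi$, $h(x)=h(x')$ and $|h'(x)|=|h'(x')|$. Suppose that this set is uncountable. Since $h$ has countably many critical points, the set has a non-isolated point at which $h'\ne0$. Near that point the equation $h(x')=h(x)$ defines an analytic function $x'=f(x)$, and $f'^2=1$ on a set with an accumulation point. Hence $f(x)=c\pm x$ and $h(c\pm x)\equiv h(x)$, contrary to the hypotheses. So the set is countable. This gives (I), and it excludes ambiguous paths of order $1$, so that $\Psi(L)>0$ by \eqref{positive}.

The mountain climbing theorem \cite{Whittaker} states that two continuous, piecewise strictly monotone maps of $[0,1]$ into itself that fix $0$ and $1$ become equal after composition on the right with suitable continuous maps of $[0,1]$ that fix $0$ and $1$. Apply it to the two parts of the graph of $h$ that lead from a global maximum to global minima on either side, $2\pi$ apart. Stopping when the separation first equals $2\ell$, we connect a collapsed configuration to an $L$-separated one in $Z_0$. Thus $\Psi(L)<\infty$.

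For two points,
\[
2\chi_\alpha=\log\Bigl(1+\frac{\alpha_0k_1^2+\alpha_1k_0^2}{\omega^2}\Bigr)-\alpha_0\log\Bigl(1+\frac{k_1^2}{\omega^2}\Bigr)-\alpha_1\log\Bigl(1+\frac{k_0^2}{\omega^2}\Bigr).
\]
Since $\int_0^\infty\log(1+k^2/\omega^2)\,d\omega=\pi k$, the expression in parentheses in \eqref{line} is $2\cC_\alpha$. Parametrize a given curve by arc length $v$, and put $G_\alpha=\sum_i\alpha_i(dx_i/dv)^2$. Pauses only add to the cost, so we may assume $ds=\vartheta(v)\,dv$. Then
\[
J_\alpha=\int\Bigl(\frac{G_\alpha}{2\vartheta}+\cC_\alpha\vartheta\Bigr)\,dv .
\]
This is convex in $\vartheta$, and concave and continuous on the compact set of weights. By the minimax theorem \cite{Fan}, $\inf_\vartheta\max_\alpha J_\alpha=\max_\alpha\int\sqrt{2G_\alpha\cC_\alpha}\,dv$, which gives \eqref{line}.

(b) Let $\mathcal I$ be the closed steep interval containing $x(0)$. Its length is less than $\pi$. The map $f=(h|_{\mathcal I})^{-1}\circ h$ is continuous, maps $\rR$ onto $\mathcal I$, and satisfies $h\circ f=h$. Off the critical points of $h$, we have $|f'|=1$ on $\mathcal I+2\pi\zZ$ and $|f'|<1$ elsewhere. If a path $\phi$ leaves $\mathcal I$, replacing it by $f\circ\phi$ strictly lowers the first term of \eqref{energy}, and changes neither the second term nor the initial point. So the MNE filter never leaves $\mathcal I$, whatever the measurements. It has lost lock by the time the Brownian motion $x(t)$ is at distance $\ell$ from $\mathcal I$. The mean of that time is at most $(\ell+\pi/2)^2$.
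\end{proof}

An explicit example is the skewed sinusoid
\[
h(x)=\sin u,\qquad x=u-b\sin u,\qquad 0<b<1,
\]
with $m=0$ and $x(0)=0$. Here $h'=\cos u/(1-b\cos u)$, so both parts of Theorem \ref{scalar} apply. Every ambiguous path covers an arc $u=u_*\pm v$, $0\le v\le\ell$, with $u_*\in\pi/2+\pi\zZ$, along which the separation is $2v$. The speeds on this arc are $q_0=1-b\sin v$ and $q_1=1+b\sin v$, and the slopes are $k_i=\sin v/q_i$. With $G_\alpha=\alpha_0q_0^2+\alpha_1q_1^2$, formula \eqref{line} becomes
\[
\Psi(L)=\max_\alpha\int_0^\ell\Bigl[\frac{G_\alpha\sin v}{q_0q_1}\bigl(\sqrt{G_\alpha}-\alpha_0q_0-\alpha_1q_1\bigr)\Bigr]^{1/2}dv .
\]
As $b\to0$ this is asymptotic to $(b/\sqrt2)\int_0^\ell\sin^{3/2}v\,dv$, which is about $1.24\,b$ for $L=(-\pi,\pi)$.

\section{Ambiguity of higher order}

This section proves Theorem \ref{higher}. Note that $\Delta_{j+1}^2=\Delta_j$.

\subsection{Estimation of the iterated quadratic variations}

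\begin{lemma}\label{iterate}
For each $j$ there are a step $\Delta\sim\Delta_j$ and statistics $M_i$ of the increments of $y$ on $[i\Delta,(i+1)\Delta]$, such that $\zeta_i=(M_i-g_j(x(i\Delta)))/\sqrt\Delta$ satisfies
\begin{equation}\label{stream}
\bigl|E[\zeta_i\,|\,\cF_{i\Delta}]\bigr|\le C\sqrt\Delta,\qquad E\bigl[\exp(|\zeta_i|^2/C)\,|\,\cF_{i\Delta}\bigr]\le2 .
\end{equation}
\end{lemma}

\begin{proof}
For $j=0$, take $\Delta=\eps$ and let $M_i$ be the increment of $y$ divided by $\Delta$. For the induction step we use Zhou's corrected quadratic variation \cite{Zhou}. Put $\Gamma=Dg_j\,a\,Dg_j^\top$ and
\[
d_i=\frac{g_j(x((i+1)\Delta))-g_j(x(i\Delta))}{\sqrt\Delta},\qquad b_i=d_i-\zeta_i,\qquad D_i=\frac{M_{i+1}-M_i}{\sqrt\Delta}=b_i+\zeta_{i+1}.
\]
The variables $d_i,b_i$ also satisfy \eqref{stream}. The observable matrix
\[
\Theta_i=D_iD_i^\top+D_iD_{i+1}^\top+D_{i+1}D_i^\top
\]
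equals $b_ib_i^\top-b_{i+1}b_{i+1}^\top+d_{i+1}d_{i+1}^\top$ plus products of two factors with different indices. Given $\cF_{i\Delta}$, each such product has mean $O(\sqrt\Delta)$. Hence
\[
\Theta_i=b_ib_i^\top-b_{i+1}b_{i+1}^\top+\Gamma(x(i\Delta))+O(\sqrt\Delta)+\Theta_i',
\]
where $\Theta_i'$ is $\cF_{(i+3)\Delta}$-measurable, and has mean zero and uniformly exponential tails given $\cF_{i\Delta}$.

Let $N=\lceil\Delta^{-1/2}\rceil$ and $\Delta'=N\Delta\sim\Delta_{j+1}$. Let $\bar\Theta$ be the average of $\Theta_0,\dots,\Theta_{N-3}$. The $b_i$ terms telescope, so $\bar\Theta-\Gamma(x(0))$ has mean $O(\Delta')$. Apply Bernstein's inequality for martingales to each residue class of $i$ modulo $3$, and the Gaussian tail bound to the oscillation of $x$ on $[0,\Delta']$. This gives
\[
\Pr\{|\bar\Theta-\Gamma(x(0))|>z\}\le C\exp\{-cN\min(z,z^2)\}.
\]
Project $\bar\Theta$ onto the ball of radius $\sup|\Gamma|+1$. Its mean changes by $O(e^{-cN})$. The error is now bounded, so its tail is at most $C\exp(-cz^2/\Delta')$ for all $z$. The projected matrix together with $M_0$ is thus an estimate of $g_{j+1}(x(0))$ that satisfies \eqref{stream} with step $\Delta'$. All bounds are uniform in $x(0)$, so the construction applies on each successive interval of length $\Delta'$.
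\end{proof}

To prove (a), use the lemma with $j=k$. Now call a sequence starting at $x(0)$ admissible if $|\xi_{i+1}-\xi_i|\le\kappa$ and $|g_k(\xi_i)-M_i|\le\kappa$ for $i<l$. The component $Y$ of $Z_k$ containing the collapsed configurations is compact and contains no $L$-separated one. So there are $r<1$ and $\rho>0$ such that every configuration within $\rho$ of $Y$ lies in a translate of $rL$, while the other components are farther than $3\rho$ from $Y$.

For small $\kappa$, induction shows that any $n+1$ admissible sequences form a configuration within $\rho$ of $Y$ at every step. Indeed, the next configuration is in $\cX$ and its values of $g_k$ differ by $O(\kappa)$, so it is within $\rho$ of $Z_k$, and one step is too short to approach another component. Define the filter from these sequences as in Section \ref{sec:filter}, with $\kappa$ so small that the closed $2\kappa$-neighborhood of $r\bar L$ lies in $L$. Lock is kept until $x$ oscillates by more than $\kappa$ in one step, or some $M_i$ errs by more than $\kappa$. By \eqref{stream}, this has probability at most $Ce^{-c/\Delta}$ per step. Hence $E\tau\ge c\Delta e^{c/\Delta}$, which proves (a).

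\subsection{A coupling of the competing signals}

To prove (b), parametrize the regular path so that it is Lipschitz on $[0,1]$, and put $s=t/\Delta_k$ and $\delta=\Delta_{k-1}$. Choose smooth matrices $\Pi_i(s)$ whose rows complete those of $Du(\gamma_i(s))$ to a basis, and set
\[
\phi_i(x,s)=\bigl(u(x)-u(\gamma_i(s)),\ \Pi_i(s)(x-\gamma_i(s))\bigr).
\]
In a tube of small fixed radius around $\gamma_i(s)$, the matrix $D_x\phi_i$ has a bounded inverse and $|\phi_i|$ is comparable to $|x-\gamma_i(s)|$. Factor $D_x\phi_i\,\sigma=\Sigma_iO_i$, with $\Sigma_i$ lower triangular with positive diagonal and $O_i$ orthogonal. The rows of $\Sigma_i$ belonging to $u^j$ come from the Cholesky factor of the Gram matrix of $Du^0\sigma,\dots,Du^j\sigma$. They are therefore a Lipschitz function of $g_{j+1}(x)$, the same for all $i$.

Under a measure $Q$, let $B,\tilde\nu$ be independent Brownian motions. Start $n+1$ signals at the same point, within $\sqrt\eps$ of $\gamma_0(0)$, and let
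\[
dx_i=m(x_i)\,dt+\sigma(x_i)\bigl(O_i^\top dB+b_i\,dt\bigr),\qquad dy=h(x_0)\,dt+\eps\,d\tilde\nu .
\]
Write $\phi_i$ for $\phi_i(x_i,s)$ and $z_i$ for its $\Pi_i$ block. Put $e_i^j=u^j(x_i)-u^j(x_0)$, which is the difference of the $u^j$ blocks of $\phi_i$ and $\phi_0$. Since $D_x\phi_i\,\sigma$ is invertible, we can choose feedback controls $b_i$ so that the drifts of $\phi_0$, $z_i$, $e_i^j$ are $-\phi_0/\delta$, $-z_i/\delta$, $-e_i^j/\Delta_j$, respectively. We do so until the first time $\vartheta$ at which a signal leaves its tube, and take $b_i=0$, $O_i=I$ afterwards. By It\^o's formula,
\begin{equation}\label{control}
|b_i|\le C\Bigl(\frac1{\Delta_k}+\frac{|\phi_0|+|z_i|}\delta+\sum_{j\le k-2}\frac{|e_i^j|}{\Delta_j}\Bigr).
\end{equation}
The prescribed drifts point inward and the noise coefficients are bounded, so $E_Q|\phi_i(\Delta_k\wedge\vartheta)|^2\le C\Delta_k$. Hence $Q\{\vartheta\le\Delta_k\}\to0$, and $x_i(\Delta_k)\to\gamma_i(1)$ in probability.

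Write $\|f\|^2=\sup_{t\le\Delta_k}E_Q[|f(t)|^2;\,t<\vartheta]$. If $df=-f\,dt/\Delta+v\,dB$ before $\vartheta$, then It\^o's formula for $e^{2t/\Delta}|f|^2$ gives $\|f\|^2\le|f(0)|^2+\Delta\|v\|^2/2$. With bounded $v$ this yields $\|\phi_i\|^2\le C\delta$ for every $i$. Put $\mathcal E_j=\max_i\|g_j(x_i)-g_j(x_0)\|^2$. The path has order $k-1$, so $\mathcal E_{k-1}\le C\delta$.

For $j\le k-2$, the process $e_i^j$ starts at zero, and its noise coefficient is at most $C|g_{j+1}(x_i)-g_{j+1}(x_0)|$. Hence $\|e_i^j\|^2\le C\Delta_j\mathcal E_{j+1}$. Since $g_j$ is a smooth function of $u^0,\dots,u^j$, and $\Delta_j,\mathcal E_j$ increase with $j$, we get $\mathcal E_j\le C\Delta_j\mathcal E_{j+1}$. Descending induction now gives
\[
\|e_i^j\|^2\le\mathcal E_j\le C\Delta_j^2/\delta,\qquad j\le k-2 .
\]
By \eqref{control}, $\|b_i\|^2\le C/\delta$. The case $j=0$ gives the same bound for $b_i'=(h(x_0)-h(x_i))/\eps$.

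Define $P_i$ by
\[
\log\frac{dQ}{dP_i}=\int_0^{\Delta_k}\bigl(b_i\cdot O_i^\top dB+b_i'\cdot d\tilde\nu\bigr)+\frac12\int_0^{\Delta_k}\bigl(|b_i|^2+|b_i'|^2\bigr)\,dt .
\]
The drifts are bounded for fixed $\eps$, so $(x_i,y)$ solves \eqref{model} under $P_i$. The right side, stopped at $\vartheta$, has $L^1(Q)$ norm at most $C\Delta_k/\delta=C/\Delta_k$. By regularity, all configurations near $\gamma(1)$ are $L$-separated. By Markov's inequality, Lemma \ref{test} applies with $Q_i=Q$, small balls $U_i$ around $\gamma_i(1)$, and $K=C'/\Delta_k$ for a large $C'$. This proves (b).

For (c), let $x=(x^0,\dots,x^k)$ with $x^j\in\rR^2$, and let $h$ consist of the sines and cosines of the two coordinates of $x^0$. The positive definite $2\times2$ matrices form an open subset of $\rR^3$, so there is an analytic embedding $\mathcal M$ of the two-dimensional torus into them. Take $m=0$ and $\sigma=a^{1/2}$, where
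\[
a(x)=\operatorname{diag}\bigl(\mathcal M(x^1),\dots,\mathcal M(x^k),I\bigr).
\]
By induction, for $j\le k$ the map $g_j$ depends only on $x^0,\dots,x^j$ and embeds the torus of these variables. Indeed, for $j<k$ its Jacobian in these variables is injective, so $g_{j+1}$ determines $\mathcal M(x^{j+1})$ smoothly. Thus $g_k$ is locally one-to-one, and there is no ambiguous path of order $k$. Keeping $x^0,\dots,x^{k-1}$ fixed and moving the points far apart in $x^k$ gives a regular ambiguous path of order $k-1$. This completes the proof of Theorem \ref{higher}.

\section{Discussion}

For analytic periodic models that satisfy (I), Theorem \ref{main} solves the problem of \cite{FS} on the logarithmic scale whenever an ambiguous path exists but none of order $1$ does. The maximal MTLL is then $\exp\{(\Psi(L)+o(1))/\sqrt\eps\}$ with $0<\Psi(L)<\infty$. The square root has a simple origin. Separating the trajectories in time $t$ takes an energy of order $1/t$, and hiding the difference between their spectra for that long costs about $t/\eps$. The two balance at $t\asymp\sqrt\eps$. Neither $\Psi(L)$ nor the filter depends on the drift $m$. The quantity \eqref{chernoff} is Chernoff's \cite{Chernoff} for two hypotheses. For several hypotheses and independent samples, it governs the error in excluding one of them \cite{MNW}.

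The proof of Theorem \ref{scalar}(b) shows why the conclusion of \cite{FS} fails. The noise energy prefers the steeper branch of $h$, regardless of the branch on which the signal lies. Our filter instead runs a version of the quadratic variation test of \cite{FP} along all candidate trajectories at once, including through the critical points. The counterexample does not concern the quadrature measurements $h=(\sin x,\cos x)$ discussed in \cite{FS}. These are locally one-to-one, so they have no ambiguous path and fall under Theorem \ref{higher}(a) with $k=0$.

We have not determined the limit in Theorem \ref{main} when (I) fails, the constants for $k\ge2$, or the order of $\log\bar\tau_\eps$ when the relevant higher order paths are all irregular. The filter of Section \ref{sec:filter} is infinite-dimensional, and its efficient approximation is also left open.

\end{document}
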